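# Noncommutative Lewis Weights in Õ(p^{3/4}) Rounds via Factored Proximal Steps

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lewis weights have a noncommutative version, in which $\ell_p$ becomes the Schatten $p$-norm and the weight vector becomes a matrix. The input is a non-degenerate completely positive map $\Phi$ from $n\times n$ to $m\times m$ matrices. For $p\ge4$, we compute these weights to accuracy $\epsilon$ deterministically, in exact arithmetic, with $O(p^{3/4}\log^3(mnp)+\sqrt p\log(1/\epsilon))$ applications of $\Phi$ and its adjoint. To our knowledge, the nearly dimension-free bounds in the literature are at least linear in $p$ and require commuting weights. The method also solves three problems in $\widetilde O(\epsilon^{-3/4})$ rounds, independently of conditioning: the noncommutative John ellipsoid problem, maximum-likelihood quantum state tomography, and the Max-Cut relaxation of a positive semidefinite matrix. The key step is an implicit matrix multiplicative-weights update that becomes a strongly convex problem once the weight matrix is factored as $UU^\top$.

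## 1 Introduction

Lewis [Lew78] showed that every finite-dimensional subspace of $L_p$ has a canonical Euclidean structure, given by a change of density. Cohen and Peng [CP15] turned these densities into a tool for row sampling and computed them by a contraction when $p<4$. Lee and Sidford [LS19] used larger $p$ in interior point methods.

For $p\ge4$, the main question has been how the number of leverage-score computations grows with $p$ when only logarithms of the dimensions are allowed. Fazel, Lee, Padmanabhan, and Sidford [FLPS22] obtained a cubic dependence, and Gribling, Sidford, and Zhang [GSZ26] a quadratic one. Song [Son26] reached $O(p\log(mp)+\sqrt p\log(1/\epsilon))$ by controlling a fourth-moment operator. That algorithm accelerates only close to the solution, and getting close costs order $p$. Padmanabhan [Pad26] analyzed a fixed-point iteration for the same problem.

Lewis's theorem also holds for spaces of matrices under the Schatten $p$-norm, by a result of Tomczak-Jaegermann [TJ80]. Naor, Pisier, and Schechtman [NPS20] used such Lewis bases to rule out dimension reduction in the nuclear norm. Here the density is a positive definite matrix. The algorithms above rely on raising coordinatewise inequalities to the power $p/2-1$. For matrices this step is invalid as soon as $p>4$, because that power is not operator monotone.

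The limit $p\to\infty$ contains the John ellipsoid problem and maximum-likelihood quantum state tomography. The Max-Cut relaxation has a closely related form [Nes11]. Multiplicative updates solve these problems in $O(\epsilon^{-1}\log m)$ iterations [CCLY19, LCL21, Zha22]. Relative smoothness alone cannot improve on a $1/\epsilon$ rate [DTdB22].

### 1.1 Our results

Table 1: Round bounds for high-precision Lewis weights, $p\ge4$.

| Year | Reference | Weights | Bound |
|---|---|---|---|
| 2022 | [FLPS22] | $\ell_p$ | $O(p^3\log(mp/\epsilon))$ |
| 2026 | [GSZ26] | $\ell_p$ | $O(p^2\log(m/\epsilon))$ |
| 2026 | [Son26] | $\ell_p$ | $O(p\log(mp)+\sqrt p\log(1/\epsilon))$ |
| 2027 | Theorem 1.1 | $\ell_p$ and Schatten-$p$ | $O(p^{3/4}\log^3(mnp)+\sqrt p\log(1/\epsilon))$ |

**Theorem 1.1** (Main result, informal version of Theorem 4.4)**.** *Let $\Phi$ be a completely positive map from $n\times n$ to $m\times m$ matrices with $\Phi(I)\succ0$ and $\Phi^*(I)\succ0$. For $p\ge4$ and $0<\epsilon\le1$, a deterministic exact-arithmetic algorithm computes an $\epsilon$-estimate of the Schatten-$p$ Lewis weights of $\Phi$ using*
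$$O(p^{3/4}\log^3(mnp)+\sqrt p\log(1/\epsilon))$$
*applications of $\Phi$ and $\Phi^*$.*

For ordinary $\ell_p$-Lewis weights, the bound also holds with leverage-score queries alone (Remark 4.5). The global phase applies to a wider class of objectives, which gives the next result.

**Theorem 1.2** (Informal version of Theorem 4.13)**.** *In exact arithmetic, $\epsilon^{-3/4}$ rounds, times the fourth power of a logarithm of the dimensions and $1/\epsilon$, suffice for each of the following tasks.*

*(a) Maximize $\log\det M$ subject to $\Phi(M)\preceq I$, to additive error $\epsilon n$, for $\Phi$ as above.*

*(b) Maximize an average log-likelihood over density matrices, to additive error $\epsilon$.*

*(c) Solve the Max-Cut relaxation of a positive semidefinite matrix, to relative error $\epsilon$.*

Each round is accompanied by $O(1)$ matrix products and spectral decompositions. We make no claim about bit complexity. We also do not claim that the exponent $3/4$ is optimal, and we leave open whether $1/2$ is attainable for matrix weights.

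## 2 Technique Overview

**A monotone gradient.** Put $\alpha=2/(p-2)$. We minimize $F(V)=\operatorname{tr}[V^{1+\alpha}]/(1+\alpha)-\log\det\Phi^*(V)$ over $V\succ0$. Its gradient $S(V)$ involves only an inverse and the power $\alpha\le1$. It is therefore monotone and concave in the Loewner order. These two properties replace the coordinatewise arguments.

**Factored proximal step.** We use accelerated steps $V\mapsto(1-\tau)V+\tau Y$ with $\tau\approx p^{-1/2}$, in the manner of contracting proximal methods [DN20]. The matrix $Y$ is tied to a matrix multiplicative-weights state $Z$ [TRW05, AK07]. An explicit choice of $Y$ is hard to control, because a small rotation of $Z$ can enlarge $\Phi^*(Z)$ by a huge factor in a few directions. We instead write $Y=UU^\top$, as in [BM03], and minimize
$$\tau^{-1}F((1-\tau)V+\tau UU^\top)+\lambda\|U-Z^{1/2}\|_F^2,\qquad\lambda\approx\tau .$$
Factoring usually destroys convexity. Here, adding $UU^\top$ can only increase the gradient. So if $S(V)\succeq-\lambda I/4$, the problem is strongly convex in $U$ on the whole space, and it can be solved in $\widetilde O(p^{1/4})$ rounds. Its optimality condition, combined with the Golden–Thompson inequality, cancels the usual second-order error of multiplicative weights (Lemma 4.6).

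**Restoring convexity.** One step may weaken the lower bound on $S(V)$. We therefore take logarithmically many steps from the same $V$ and average them. Their gradients add up to a multiple of the change in $\log Z$, which is only logarithmic in size. Concavity of $S$ then restores the bound at the average (Lemma 4.7). The error halves after $O(\sqrt p)$ such epochs, for a total of $\widetilde O(p^{3/4})$ rounds.

**Fourth moments.** Song's curvature estimate [Son26, Lemma 4.7] has a noncommutative counterpart, which we derive from the Araki–Lieb–Thirring and Kadison inequalities (Lemma 4.10). Inequalities of the first kind were used for positive semidefinite programs in [ALO16]. The lemma handles $p=O(\log(mnp))$ by a clipped gradient method. It also gives condition number $O(p)$ near the optimum, so we can finish, as [Son26] does, with local acceleration.

## 3 Preliminaries

Matrices are real, although all proofs apply unchanged to complex Hermitian inputs. We write $\preceq$ for the Loewner order and $\langle X,Y\rangle=\operatorname{tr}[X^\top Y]$. The operator, Frobenius, and trace norms are $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_1$. Logarithms are natural unless marked.

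A completely positive map and its adjoint have the form
$$\Phi(M)=\sum_{i=1}^dA_iMA_i^\top,\qquad\Phi^*(V)=\sum_{i=1}^dA_i^\top VA_i,\qquad A_i\in\mathbb R^{m\times n}.$$
We call $\Phi$ *non-degenerate* if $\Phi(I)\succ0$ and $\Phi^*(I)\succ0$.

**Definition 3.1** (Schatten-$p$ Lewis weights)**.** *Let $\Phi$ be non-degenerate and $p\ge4$. Put $\gamma:=p/2$ and $\beta:=\gamma-1$. Let $M_*\succ0$ be the unique solution of*
$$M_*^{-1}=\Phi^*(\Phi(M_*)^\beta).\tag{1}$$
*The Lewis weight matrix is $W_*:=\Phi(M_*)^\gamma$. An $\epsilon$-estimate is a matrix $\widehat M$ with*
$$(1-\epsilon)M_*\preceq\widehat M\preceq(1+\epsilon)M_*\qquad\text{and}\qquad\|\Phi(\widehat M)^\gamma-W_*\|_1\le\epsilon .$$

Existence and uniqueness are shown in Subsection 4.1. If $A_i=e_ia_i^\top$, then $W_*$ is diagonal and holds the $\ell_p$-Lewis weights of the matrix with rows $a_i^\top$. In general, any space of $m\times d$ matrices can be parametrized as $T(x)=[A_1x,\dots,A_dx]$. Eq. (1) says that the matrices $T(M_*^{1/2}e_j)$ form a Lewis basis of that space in the sense of [TJ80, NPS20].

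**Definition 3.2** (Rounds)**.** *A round is one exact application of $\Phi$ or $\Phi^*$ to a symmetric matrix. For an objective given by a gradient oracle, a round is one exact gradient evaluation. Real arithmetic, powers, exponentials, logarithms, and spectral decompositions are exact.*

The following facts are standard; see [Bha97, Bha07].

**Fact 3.3.**

*(a) On $(0,\infty)$, the functions $\log t$, $-1/t$, and $t^\alpha$ with $0<\alpha\le1$ are operator monotone and operator concave.*

*(b) (Golden–Thompson) $\operatorname{tr}[e^{X+Y}]\le\operatorname{tr}[e^Xe^Y]$ for symmetric $X,Y$.*

*(c) (Araki–Lieb–Thirring) $\operatorname{tr}[(X^{1/2}YX^{1/2})^\gamma]\le\operatorname{tr}[X^\gamma Y^\gamma]$ for $X,Y\succeq0$ and $\gamma\ge1$.*

*(d) (Kadison) If $\Psi$ is completely positive and $\Psi(I)=I$, then $\Psi(X)^2\preceq\Psi(X^2)$ for symmetric $X$.*

*(e) For smooth $g$, the Hessian of $\operatorname{tr}[g(V)]$ in direction $\Delta$ is $\sum_{a,b}\Delta_{ab}^2\frac{g'(v_a)-g'(v_b)}{v_a-v_b}$ in an eigenbasis of $V$. The quotient means $g''(v_a)$ when $v_a=v_b$.*

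*(f) $\operatorname{dist}(M,M'):=\|\log(M^{-1/2}M'M^{-1/2})\|_F$ is a metric on positive definite matrices.*

*(g) (Klein) If $\sum_la_l(x)b_l(y)\ge0$ for all eigenvalues $x$ of $X$ and $y$ of $Y$, then $\sum_l\operatorname{tr}[a_l(X)b_l(Y)]\ge0$.*

For $m\times m$ matrices $V,Z\succ0$, let $\mathrm{KL}(V\|Z):=\operatorname{tr}[V\log V-V\log Z-V+Z]\ge0$. For $c\ge0$,
$$\operatorname{tr}[Z]\le2\,\mathrm{KL}(V\|Z)+2\operatorname{tr}[V],\qquad\mathrm{KL}(V\|Z+cI)\le\mathrm{KL}(V\|Z)+cm.\tag{2}$$
The first bound follows from $\mathrm{KL}(V\|Z/2)\ge0$, and the second from operator monotonicity of the logarithm.

We use the accelerated gradient method of [AT06, Tse08], with restarts, in the following form.

**Fact 3.4.** *Let $\mathcal B$ be a Euclidean ball, and suppose $\mu I\preceq\nabla^2J\preceq LI$ on $\mathcal B$ with $\mu>0$. For $0<\xi<1$, one can find a point of $\mathcal B$ within distance $\xi\operatorname{diam}(\mathcal B)$ of the minimizer of $J$ over $\mathcal B$. This takes $O(\sqrt{L/\mu}\log(2/\xi))$ gradient evaluations, all at points of $\mathcal B$.*

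## 4 Factored acceleration and noncommutative fourth moments

Subsection 4.1 sets up two convex formulations, and Subsection 4.2 proves the main theorem from the results that follow it. Subsections 4.3 and 4.4 analyze the accelerated global phase. Subsection 4.5 treats small $p$, Subsection 4.6 the local phase, and Subsection 4.7 the applications.

### 4.1 Two convex formulations

For $M\succ0$, define
$$G(M):=-\log\det M+\gamma^{-1}\operatorname{tr}[\Phi(M)^\gamma].$$
This function is strictly convex. It tends to infinity at the boundary of the cone. It also does so as $\|M\|\to\infty$, because $\operatorname{tr}[\Phi(M)]=\langle\Phi^*(I),M\rangle$ and $\Phi^*(I)\succ0$. So $G$ has exactly one stationary point, and its stationarity condition is Eq. (1). Pairing Eq. (1) with $M_*$ gives $\operatorname{tr}[W_*]=n$.

The second formulation uses $m\times m$ matrices. We state it for a general class of objectives.

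**Definition 4.1** (Admissible function)**.** *A twice continuously differentiable concave function $f$ on positive definite $m\times m$ matrices is admissible if $Q:=\nabla f$ is positive semidefinite everywhere and satisfies the following.*

*(a) If $V'\succeq cV$ with $0<c\le1$, then $Q(V')\preceq Q(V)/c$.*

*(b) $Q$ is convex in the Loewner order.*

*(c) If $U,E\in\mathbb R^{m\times m}$, $UU^\top\preceq V$, and $\Delta=UE^\top+EU^\top$, then $-\nabla^2f(V)[\Delta,\Delta]\le4\operatorname{tr}[E^\top Q(V)E]$.*

**Lemma 4.2.** *The following functions are admissible.*

*(a) $f(V)=\log\det\Phi^*(V)$, for non-degenerate $\Phi$.*

*(b) $f(V)=\sum_jg_j(\langle P_j,V\rangle)$, where each $P_j\succeq0$ is nonzero and each $g_j(t)$ is a positive multiple of $\log t$ or $\sqrt t$.*

*Proof.* **Proof of part (a).** Put $N:=\Phi^*(V)$, so that $Q(V)=\Phi(N^{-1})$. Both $\Phi$ and $\Phi^*$ preserve order, so the first two conditions follow from Fact 3.3-(a).

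For the third, let $\overline U:=[A_1^\top U,\dots,A_d^\top U]$, and define $\overline E$ likewise. Then $\Phi^*(UE^\top)=\overline U\,\overline E^\top$ and $\overline U\,\overline U^\top\preceq N$. Hence
$$-\nabla^2f(V)[\Delta,\Delta]=\|N^{-1/2}\Phi^*(\Delta)N^{-1/2}\|_F^2\le4\|N^{-1/2}\overline E\|_F^2=4\operatorname{tr}[E^\top Q(V)E].$$
The second step uses the triangle inequality and $\|N^{-1/2}\overline U\|\le1$.

**Proof of part (b).** The conditions are preserved by sums, so consider one term $g(t)$ with $t=\langle P,V\rangle$. The derivative $g'$ is positive and convex, and $g'(t')\le g'(t)/c$ whenever $t'\ge ct$. This gives the first two conditions. The third follows from $-g''(t)\le g'(t)/t$ and the Cauchy–Schwarz bound $\langle P,\Delta\rangle^2\le4t\operatorname{tr}[E^\top PE]$. □

**Definition 4.3** (Weight potential)**.** *For admissible $f$ and $0<\alpha\le1$, define*
$$\psi(V):=\frac{\operatorname{tr}[V^{1+\alpha}]}{1+\alpha},\qquad F:=\psi-f,\qquad S(V):=\nabla F(V)=V^\alpha-Q(V).$$
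*A number $R\ge1$ is a scale for $F$ if $Q(RI)\preceq I$ and $F$ has a minimizer $V_*$ with $0\prec V_*\preceq RI$. We write $\operatorname{gap}(V):=F(V)-F(V_*)$.*

For Lewis weights, take $f=\log\det\Phi^*$ and $\alpha=1/\beta$. By Eq. (1), the matrix $V_*:=\Phi(M_*)^\beta$ satisfies $S(V_*)=0$. Since $\operatorname{tr}[V_*^{1+\alpha}]=n$ and $\operatorname{tr}[Q(nI)]=1$, the number $R=n$ is a scale.

Let $\varphi(t):=t-1-\log t$, and let $t_j(M)$ be the eigenvalues of $M_*^{-1/2}MM_*^{-1/2}$. Each objective gap is a sum of two Bregman divergences based at the optimum. Keeping only the log-determinant part gives
$$G(M)-G(M_*)\ge\sum_j\varphi(t_j(M)),\qquad\operatorname{gap}(V)\ge\sum_j\varphi\big(1/t_j(\Phi^*(V)^{-1})\big).\tag{3}$$

### 4.2 Main algorithm and theorem

Given $m$, $\alpha$, $R$, and a target accuracy $0<\delta\le1$, set
$$\kappa:=\frac{mR}{\alpha\delta},\quad B:=10^5\kappa^2,\quad q:=\lceil8\log B\rceil,\quad\lambda:=\sqrt\alpha,\quad\tau:=\frac\lambda{24},\quad\sigma:=\tau\lambda=\frac\alpha{24}.\tag{4}$$

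**Algorithm 1** Schatten-$p$ Lewis weights

```
procedure LewisWeights(Φ, p, ε)                       ▷ Theorem 4.4
    α ← 1/β,  R ← n,  δ ← (256γ)^(-2),  B as in Eq. (4)
    if B^α ≤ 2 then
        V ← FactoredAcceleration(log det Φ*, α, R, δ) ▷ Algorithm 3
        M₁ ← Φ*(V)^(-1)
    else
        M₁ ← output of the clipped iteration          ▷ Lemma 4.11
    return local refinement of M₁ to ε' = ε/(pmn)     ▷ Lemma 4.12
```

**Theorem 4.4** (Main result, formal version of Theorem 1.1)**.** *For every non-degenerate $\Phi$, $p\ge4$, and $0<\epsilon\le1$, Algorithm 1 returns an $\epsilon$-estimate $\widehat M$ (Definition 3.1) in*
$$O(p^{3/4}\log^3(mnp)+\sqrt p\log(1/\epsilon))$$
*rounds (Definition 3.2). If $\Phi$ takes diagonal values, then also $(1-\epsilon)W_*\preceq\Phi(\widehat M)^\gamma\preceq(1+\epsilon)W_*$.*

*Proof.* Note that $\log B=O(\log(mnp))$. If $B^\alpha\le2$, Theorem 4.9 gives $\operatorname{gap}(V)\le\delta$ in $O(p^{3/4}\log^3(mnp))$ rounds. Otherwise $\beta<\log_2B$, so $p=O(\log(mnp))$. Lemma 4.11 then gives $G(M_1)-G(M_*)\le\delta$ in $O(p\log^2(mnp))=O(\log^3(mnp))$ rounds.

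The inequality $\varphi(t)\le\delta$ forces $t\in[1/2,2]$, and on this interval $\varphi(t)\ge(\log t)^2/4$. In both cases, Eq. (3) therefore gives
$$\operatorname{dist}(M_1,M_*)\le2\sqrt\delta\le1/(40\gamma).$$
Lemma 4.12 now returns $\widehat M$ with $(1-\epsilon')M_*\preceq\widehat M\preceq(1+\epsilon')M_*$, using $O(\sqrt p\log(pmn/\epsilon))$ further rounds. This proves the round bound.

It remains to compare the weights. Let $P:=\Phi(M_*)$ and $\widehat P:=\Phi(\widehat M)$. Then $\|P\|\le n^{1/\gamma}$, and both matrices $\epsilon'P\pm(\widehat P-P)$ are positive semidefinite. Their inner product is nonnegative, so $\|\widehat P-P\|_F\le\epsilon'\|P\|_F\le\epsilon'\sqrt m\,n^{1/\gamma}$. On an interval containing both spectra, $t^\gamma$ has Lipschitz constant at most $2\gamma n^{\beta/\gamma}$. By Fact 3.3-(g), the same constant works in the Frobenius norm. Thus
$$\|\widehat P^\gamma-W_*\|_1\le\sqrt m\,\|\widehat P^\gamma-P^\gamma\|_F\le2\gamma\epsilon'mn=\epsilon .$$
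In the diagonal case, we raise each entry to the power $\gamma$ and use $(1\pm\epsilon')^\gamma\in[1-\epsilon,1+\epsilon]$. □

**Remark 4.5** (Leverage-score queries alone)**.** When $A_i=e_ia_i^\top$, every iterate of Algorithm 3 is diagonal, and evaluating $Q$ is one leverage-score query. Song's local phase needs a diagonal $V$ for which the second sum in Eq. (3) is at most $(256\beta)^{-2}$. It then finishes with $O(\sqrt p\log(np/\epsilon))$ queries [Son26, proof of Theorem 4.4]. Algorithm 3 supplies such a $V$ when $B^\alpha\le2$. Otherwise [Son26, Lemma 4.9] supplies one with $O(p\log(mp))=O(\log^2(mp))$ queries. Hence our bound for $\ell_p$-Lewis weights also holds in the oracle model of [Son26].

### 4.3 The factored proximal step

In this subsection and the next, $f$ is admissible, $R$ is a scale, the parameters are those of Eq. (4), and $B^\alpha\le2$. We call $V$ *safe* if
$$0\prec V\preceq BI\qquad\text{and}\qquad S(V)\succeq-\tfrac\lambda4I.$$
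By Fact 3.3-(a) and Definition 4.1-(b), $S$ is concave in the Loewner order. In particular, the safe matrices form a convex set.

For given $V,Z\succ0$ and $U\in\mathbb R^{m\times m}$, define
$$V(U):=(1-\tau)V+\tau UU^\top,\qquad J(U):=\tau^{-1}F(V(U))+\lambda\|U-Z^{1/2}\|_F^2 .$$

**Algorithm 2** One factored step

```
procedure FactoredStep(V, Z)                          ▷ Lemma 4.6
    U ← a point of the ball {‖U‖_F² ≤ B} within distance
        λ/(26 B^(3/2)) of the minimizer of J          ▷ Fact 3.4
    V' ← V(U)
    Z' ← exp(log Z − S(V')/λ)
    return (V', Z')
```

The next lemma shows that this step is cheap and that it obeys the inequality of an exact proximal method, up to a negligible error.

**Lemma 4.6** (Factored step)**.** *Let $V$ be safe, and let $Z\succ0$ satisfy $\operatorname{tr}[Z]\le B/4$. Then the following statements hold.*

*(a) $J$ is $\lambda$-strongly convex on $\mathbb R^{m\times m}$. On the ball $\|U\|_F^2\le B$ it is $26$-smooth, and this ball contains its global minimizer. Hence Algorithm 2 takes $O(\alpha^{-1/4}\log B)$ rounds.*

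*(b) The output satisfies $0\prec V'\preceq BI$ and*
$$\operatorname{gap}(V')+\sigma\,\mathrm{KL}(V_*\|Z')\le(1-\tau)\operatorname{gap}(V)+\sigma\,\mathrm{KL}(V_*\|Z)+\sigma/B .$$

*Proof.* **Proof of part (a).** Safety gives $V^\alpha\preceq2I$ and $Q(V)=V^\alpha-S(V)\preceq\frac94I$. For every $U$ we have $V(U)\succeq(1-\tau)V$. Definition 4.1-(a), Fact 3.3-(a), and $\tau\le1/24$ therefore give
$$Q(V(U))\preceq\frac{Q(V)}{1-\tau}\preceq3I,\qquad V(U)^\alpha\succeq(1-\tau)V^\alpha .$$
Consequently, for every $U$,
$$S(V(U))\succeq S(V)-\tau V^\alpha-\frac{\tau}{1-\tau}Q(V)\succeq-\Big(\frac\lambda4+5\tau\Big)I\succeq-\frac\lambda2I.\tag{5}$$

Fix a direction $E$ and put $\Delta:=\sqrt\tau(UE^\top+EU^\top)$. Differentiating gives
$$\nabla J(U)=2S(V(U))U+2\lambda(U-Z^{1/2}),$$
$$\nabla^2J(U)[E,E]=\nabla^2F(V(U))[\Delta,\Delta]+2\operatorname{tr}[E^\top S(V(U))E]+2\lambda\|E\|_F^2 .$$
By convexity of $F$ and Eq. (5), the second expression is at least $\lambda\|E\|_F^2$.

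Now suppose $\|U\|_F^2\le B$. Then $V(U)\preceq BI$, so $S(V(U))\preceq V(U)^\alpha\preceq2I$. Since $\tau UU^\top\preceq V(U)$, Definition 4.1-(c) bounds the contribution of $-f$ to $\nabla^2F(V(U))[\Delta,\Delta]$ by $12\|E\|_F^2$.

For the contribution of $\psi$, eigenvalues $v_a\ge v_b$ of $V(U)$ satisfy $\frac{v_a^\alpha-v_b^\alpha}{v_a-v_b}\le v_a^{\alpha-1}\le2/v_a$. Let $Y:=\sqrt\tau\,UE^\top$. In an eigenbasis of $V(U)$,
$$\nabla^2\psi(V(U))[\Delta,\Delta]\le\sum_{a,b}\frac{2(Y_{ab}+Y_{ba})^2}{\max\{v_a,v_b\}}\le8\sum_{a,b}\frac{Y_{ab}^2}{v_a}=8\|V(U)^{-1/2}Y\|_F^2\le8\|E\|_F^2 .$$
The first step is Fact 3.3-(e), and the last uses $\tau UU^\top\preceq V(U)$. The smoothness constant is therefore at most $12+8+4+2=26$.

The global minimizer $U_\circ$ solves $(I+S(V(U_\circ))/\lambda)U_\circ=Z^{1/2}$. By Eq. (5), $\|U_\circ\|_F^2\le4\operatorname{tr}[Z]\le B$. The round bound follows from Fact 3.4.

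**Proof of part (b).** We have already seen that $0\prec V'\preceq BI$. Put $H:=-S(V')/\lambda$, so that $H\preceq I/2$ by Eq. (5). The residual
$$D:=(I-H)U-Z^{1/2}=\nabla J(U)/(2\lambda)$$
satisfies $\|D\|_F\le\frac12B^{-3/2}$, by smoothness and the accuracy of $U$.

For a real $h\le1/2$, the number $g:=h/(1-h)$ satisfies $h\le g$ and $|g|\le1$. Hence
$$e^h\le e^g\le1+g+g^2=1+\frac h{(1-h)^2}.$$
Let $\widetilde U:=(I-H)^{-1}Z^{1/2}$, and note that $\|\widetilde U\|_F\le\sqrt B$. The Golden–Thompson inequality and the scalar bound give
$$\operatorname{tr}[Z']\le\operatorname{tr}[Ze^H]\le\operatorname{tr}[Z]+\operatorname{tr}[ZH(I-H)^{-2}]=\operatorname{tr}[Z]+\langle H,\widetilde U\widetilde U^\top\rangle .$$
Since $U-\widetilde U=(I-H)^{-1}D$ and $\|H(I-H)^{-1}\|\le1$, we also have
$$|\langle H,UU^\top-\widetilde U\widetilde U^\top\rangle|=|\langle H(I-H)^{-1}D,\,U+\widetilde U\rangle|\le2\sqrt B\,\|D\|_F\le1/B .$$
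Using $\log Z'=\log Z+H$, we obtain
$$\mathrm{KL}(V_*\|Z')-\mathrm{KL}(V_*\|Z)=\operatorname{tr}[Z']-\operatorname{tr}[Z]-\langle H,V_*\rangle\le\langle H,UU^\top-V_*\rangle+1/B.\tag{6}$$

Finally, compare $V'$ with $(1-\tau)V+\tau V_*$. Convexity of $F$ gives
$$\operatorname{gap}(V')\le(1-\tau)\operatorname{gap}(V)+\tau\langle S(V'),UU^\top-V_*\rangle=(1-\tau)\operatorname{gap}(V)-\sigma\langle H,UU^\top-V_*\rangle .$$
Adding $\sigma$ times Eq. (6) proves the claim. □

### 4.4 Epochs and restarts

**Algorithm 3** Accelerated global phase

```
procedure FactoredAcceleration(f, α, R, δ)            ▷ Theorem 4.9
    set parameters by Eq. (4);  K ← ⌈3/τ⌉;  V ← R·I
    repeat ⌈log₂(4mR/δ)⌉ times                        ▷ one stage
        V⁽⁰⁾ ← V,  Z⁽⁰⁾ ← V
        for k = 0, …, K−1 do
            (V⁽ᵏ⁺¹⁾, Z⁽ᵏ⁺¹⁾) ← Epoch(V⁽ᵏ⁾, Z⁽ᵏ⁾)
        V ← average of V⁽⁰⁾, …, V⁽ᴷ⁻¹⁾
    return V

procedure Epoch(V, Z)                                 ▷ Lemma 4.7
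    Z_0 ← Z + I/B
    for i = 0, …, q−1 do
        (V_i, Z_(i+1)) ← FactoredStep(V, Z_i)
    return (average of V_0, …, V_(q−1),  Z_q)
```

We measure progress by the potential
$$\mathcal E(V,Z):=\operatorname{gap}(V)+\frac\sigma q\,\mathrm{KL}(V_*\|Z+I/B).$$
The output of a single step need not be safe. The next lemma shows that the average over an epoch is.

**Lemma 4.7** (One epoch)**.** *Suppose that $V$ is safe, $Z\succ0$, and $\mathcal E(V,Z)\le4mR$. Then every step of* Epoch$(V,Z)$ *meets the hypotheses of Lemma 4.6. In the output $(V^+,Z^+)$, the matrix $V^+$ is safe, and*
$$\mathcal E(V^+,Z^+)\le\mathcal E(V,Z)-\tau\operatorname{gap}(V)+2\sigma m/B .$$

*Proof.* Write $k_i:=\mathrm{KL}(V_*\|Z_i)$. We show by induction that $\operatorname{tr}[Z_i]\le B/4$ for $0\le i\le q$. If this holds for all smaller indices, then Lemma 4.6-(b) and $\operatorname{gap}\ge0$ give
$$k_i\le k_0+q\Big(\frac{\operatorname{gap}(V)}\sigma+\frac1B\Big)=\frac q\sigma\,\mathcal E(V,Z)+\frac qB\le97q\kappa .$$
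By Eq. (2) and $\operatorname{tr}[V_*]\le mR$, it follows that $\operatorname{tr}[Z_i]\le196q\kappa$. Since $q\le94+16\log\kappa\le94\kappa$, this is at most $B/4$. The induction is complete.

Next, $Z_0\succeq I/B$ and $Z_q\preceq BI$. Therefore
$$S(V^+)\succeq\frac1q\sum_{i=0}^{q-1}S(V_i)=-\frac\lambda q(\log Z_q-\log Z_0)\succeq-\frac{2\lambda\log B}q\,I\succeq-\frac\lambda4I .$$
The first step is concavity of $S$. The second telescopes the updates of $\log Z_i$, and the last uses the choice of $q$. Also $0\prec V^+\preceq BI$, so $V^+$ is safe.

Averaging Lemma 4.6-(b) over the $q$ steps and using convexity of $F$ gives
$$\operatorname{gap}(V^+)+\frac\sigma qk_q\le(1-\tau)\operatorname{gap}(V)+\frac\sigma qk_0+\frac\sigma B .$$
By Eq. (2), $\mathrm{KL}(V_*\|Z_q+I/B)\le k_q+m/B$. This proves the bound on $\mathcal E$. □

A restart sets $Z=V$. We must therefore bound the relative entropy in $\mathcal E(V,V)$ by the objective gap.

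**Lemma 4.8** (Cost of a restart)**.** *For every $V\succ0$, $\mathcal E(V,V)\le\frac43\operatorname{gap}(V)+4\sigma m/B$.*

*Proof.* We prove a scalar inequality first. Let $x>0$ and $0<v\le R$. Put $z:=x+1/B$ and $s:=\sqrt{v/z}$. Then
$$v\log(v/z)-v+z=z\,w(s),\qquad w(s):=2s^2\log s-s^2+1 .$$
For $s\le1$, the bound $\log s\le s-1$ gives $w(s)\le(2s+1)(s-1)^2\le3(s-1)^2$. For $s\ge1$, the bound $\log s\le(s-1/s)/2$ gives
$$(2+2\log s)(s-1)^2-w(s)=(s-1)(3s-1)-(4s-2)\log s\ge(s-1)(s+1/s-2)\ge0 .$$
We have $2\log s\le2\log B$ and $3+2\log B\le q$. So in both cases
$$v\log(v/z)-v+z\le q(\sqrt v-\sqrt z)^2\le2q\big((\sqrt v-\sqrt x)^2+1/B\big).$$

Let $b(x,v):=\frac{x^{1+\alpha}-v^{1+\alpha}}{1+\alpha}-v^\alpha(x-v)\ge0$ and $y:=\max\{x,v\}$. If $y\le1/B$, then $(\sqrt v-\sqrt x)^2\le1/B$. Otherwise $y^\alpha\ge1/2$, and Taylor's theorem gives
$$b(x,v)\ge\frac\alpha2y^{\alpha-1}(x-v)^2\ge\frac\alpha4(\sqrt v-\sqrt x)^2 .$$
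In either case, $v\log(v/z)-v+z\le q\,(8b(x,v)/\alpha+4/B)$.

By Fact 3.3-(g), this inequality lifts to
$$\mathrm{KL}(V_*\|V+I/B)\le q\Big(\frac8\alpha\big(\psi(V)-\psi(V_*)-\langle V_*^\alpha,V-V_*\rangle\big)+\frac{4m}B\Big).$$
The inner parenthesis is at most $\operatorname{gap}(V)$, because $f$ is concave and $V_*^\alpha=Q(V_*)$. Multiplying by $\sigma/q$ and using $8\sigma/\alpha=1/3$ completes the proof. □

**Theorem 4.9** (Accelerated global phase)**.** *Let $f$ be admissible, let $R$ be a scale for $F$, and let $0<\delta\le1$. Suppose $B^\alpha\le2$, with $B$ as in Eq. (4). Then Algorithm 3 returns $V\succ0$ with $\operatorname{gap}(V)\le\delta$ after $O(\alpha^{-3/4}\log^3B)$ evaluations of $\nabla f$.*

*Proof.* We show that each stage starts from a safe $V$ with $\operatorname{gap}(V)\le2mR$. For $V=RI$ we have $S(V)\succeq0$, so $V$ is safe. Moreover,
$$\operatorname{gap}(V)\le\langle S(V),V-V_*\rangle\le\langle S(V),V\rangle\le mR^{1+\alpha}\le2mR .$$

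Consider a stage that starts from such a $V$, and write $\mathcal E_k:=\mathcal E(V^{(k)},Z^{(k)})$. Note that $K\le4/\tau$. By Lemmas 4.7 and 4.8 and induction on $k\le K$, the matrix $V^{(k)}$ is safe and
$$\mathcal E_k\le\frac83mR+\frac{4\sigma m}B+\frac{2k\sigma m}B\le\frac83mR+\frac{9m}B\le4mR .$$
Thus Lemma 4.7 applies to every epoch of the stage. The output $\overline V$ of the stage is an average of safe matrices, so it is safe. It satisfies
$$\operatorname{gap}(\overline V)\le\frac1K\sum_{k=0}^{K-1}\operatorname{gap}(V^{(k)})\le\frac{\mathcal E_0}{\tau K}+\frac{2\lambda m}B\le\frac12\operatorname{gap}(V)+\frac{3m}B .$$
The first step is convexity. The second sums Lemma 4.7 and uses $\mathcal E_K\ge0$. The third uses $\tau K\ge3$ and Lemma 4.8. In particular, $\operatorname{gap}(\overline V)\le2mR$, as the next stage requires.

After $\lceil\log_2(4mR/\delta)\rceil$ stages, the gap is at most $\delta/2+6m/B\le\delta$. There are $O(\log B)$ stages, $O(\alpha^{-1/2})$ epochs per stage, and $O(\log B)$ steps per epoch. Each step costs $O(\alpha^{-1/4}\log B)$ evaluations by Lemma 4.6-(a). □

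### 4.5 Noncommutative fourth moments and small $p$

We return to the potential $G$. For $M\succ0$, define
$$C(M):=M^{1/2}\Phi^*(\Phi(M)^\beta)M^{1/2},\qquad\chi(M):=\operatorname{tr}[(C-I)^2(C+I)^{-1}],$$
where $C=C(M)$. Eq. (1) says that $C(M_*)=I$. The *clipped step* from $M$ is
$$(M^+)^{-1}:=M^{-1/2}\Big(I+\frac1{4\gamma}(C-I)(C+I)^{-1}\Big)M^{-1/2}.\tag{7}$$
It costs two rounds. Without the factor $(C+I)^{-1}$, it would be the relative-gradient step of [GSZ26, Son26].

**Lemma 4.10** (Fourth-moment upper model)**.** *Let $M\succ0$ and $C=C(M)$.*

*(a) For symmetric $X$ with $\|X\|\le1/\gamma$,*
$$G(M^{1/2}(I+X)M^{1/2})\le G(M)+\operatorname{tr}[(C-I)X]+\gamma\operatorname{tr}[(C+I)X^2].$$

*(b) $G(M^+)\le G(M)-\chi(M)/(8\gamma)$. In particular, $\chi(M)\le8\gamma\,(G(M)-G(M_*))$.*

*Proof.* **Proof of part (a).** Let $P:=\Phi(M)$ and $\Psi(X):=P^{-1/2}\Phi(M^{1/2}XM^{1/2})P^{-1/2}$. This map is completely positive, with $\Psi(I)=I$ and $\operatorname{tr}[P^\gamma\Psi(X)]=\operatorname{tr}[CX]$. Put $Y:=\Psi(X)$, so that $\|Y\|\le1/\gamma$. Then
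$$\begin{aligned}\operatorname{tr}[(P^{1/2}(I+Y)P^{1/2})^\gamma]&\le\operatorname{tr}[P^\gamma(I+Y)^\gamma]\\&\le\operatorname{tr}[P^\gamma(I+\gamma Y+\gamma^2Y^2)]\\&\le\operatorname{tr}[P^\gamma]+\gamma\operatorname{tr}[CX]+\gamma^2\operatorname{tr}[CX^2].\end{aligned}$$
The first step is Fact 3.3-(c). The second uses $(1+y)^\gamma\le e^{\gamma y}\le1+\gamma y+\gamma^2y^2$ for $|y|\le1/\gamma$. The third is Fact 3.3-(d). For $\ell_p$-Lewis weights, $\operatorname{tr}[P^\gamma Y^2]$ is exactly the fourth-moment form of [Son26].

Dividing by $\gamma$ and adding $-\log\det(I+X)\le-\operatorname{tr}[X]+\operatorname{tr}[X^2]$ proves part (a).

**Proof of part (b).** The matrix $X$ corresponding to $M^+$ commutes with $C$. For an eigenvalue $c$ of $C$, put $u:=\frac{c-1}{4\gamma(c+1)}$, so that $|u|\le\frac1{4\gamma}\le\frac18$. The matching eigenvalue of $X$ is $x=-u/(1+u)$, and $|x|\le1/\gamma$. We have
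$$(c-1)x+\gamma(c+1)x^2=\gamma(c+1)u^2\Big(\frac1{(1+u)^2}-\frac4{1+u}\Big)\le-2\gamma(c+1)u^2=-\frac{(c-1)^2}{8\gamma(c+1)} .$$
Summing over the eigenvalues and applying part (a) proves part (b). □

This descent estimate gives linear convergence once we know that the iterates stay above an inverse-polynomial multiple of $M_*$.

**Lemma 4.11** (Clipped iteration)**.** *Start from $M_0:=(n\Phi^*(I))^{-1}$ and iterate Eq. (7). For $0<\delta\le1$, after $O(p\log(mnp)\log(2mn/\delta))$ steps the iterate $M$ satisfies $G(M)-G(M_*)\le\delta$.*

*Proof.* We have $\langle\Phi^*(I),M_*\rangle=\operatorname{tr}[\Phi(M_*)]\le mn$, so $M_*\preceq mn\,\Phi^*(I)^{-1}$. Together with $\operatorname{tr}[\Phi(M_0)]=1$, this gives
$$G(M_0)-G(M_*)\le\Gamma:=n\log(mn^2).$$

By Lemma 4.10-(b), every iterate $M$ has $\chi(M)\le8\gamma\Gamma$. Since $(c-1)^2/(c+1)\ge c-3$,
$$\operatorname{tr}[\Phi(M)^\gamma]=\operatorname{tr}[C(M)]\le B_0:=3n+8\gamma\Gamma .$$
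Hence $\Phi(M)^\beta\preceq B_0I$. The inequality $(c-1)/(c+1)\le(c-1)/2$ now yields
$$(M^+)^{-1}\preceq\Big(1-\frac1{8\gamma}\Big)M^{-1}+\frac{B_0}{8\gamma}\Phi^*(I).$$
By induction, every iterate satisfies $M^{-1}\preceq B_0\Phi^*(I)$. Thus $M_*\preceq e^\ell M$, where $\ell:=\log(mnB_0)=O(\log(mnp))$.

Fix an iterate $M$ and put $T:=M^{-1/2}M_*M^{-1/2}\preceq e^\ell I$. Work in an eigenbasis of $C=C(M)$, with eigenvalues $c_j$. Convexity of $\operatorname{tr}[\Phi(\cdot)^\gamma]$ and Hadamard's inequality give
$$G(M)-G(M_*)\le\log\det T-\operatorname{tr}[C(T-I)]\le\sum_j\big(\log T_{jj}-c_j(T_{jj}-1)\big).$$
If $c_j\ge1/2$, the $j$th term is at most $\varphi(c_j)\le(c_j-1)^2/c_j\le3(c_j-1)^2/(c_j+1)$. If $c_j<1/2$, it is at most $\ell+1/2$, while $(c_j-1)^2/(c_j+1)\ge1/6$. Therefore
$$G(M)-G(M_*)\le(6\ell+3)\chi(M).$$
By Lemma 4.10-(b), each step multiplies the gap by at most $1-1/(8\gamma(6\ell+3))$. □

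### 4.6 Local acceleration

Applying the upper model both at $M_*$ and at a nearby point bounds the Hessian throughout a neighborhood of radius $\Theta(1/p)$.

**Lemma 4.12** (Local refinement)**.** *Suppose $\operatorname{dist}(M_1,M_*)\le1/(40\gamma)$, and let $0<\epsilon'\le1$. In $O(\sqrt p\log(2/\epsilon'))$ rounds one can compute $\widehat M$ with $(1-\epsilon')M_*\preceq\widehat M\preceq(1+\epsilon')M_*$.*

*Proof.* Put $r:=1/(20\gamma)$ and $M(X):=M_1^{1/2}(I+X)M_1^{1/2}$. Let $\mathcal B$ be the ball of symmetric matrices with $\|X\|_F\le r$. We use the bounds $|e^u-1|\le2|u|$ and $|\log(1+u)|\le2|u|$, valid for $|u|\le1/2$. The first shows that $M_*=M(X_*)$ for some $X_*\in\mathcal B$.

Let $M=M(X)$ with $X\in\mathcal B$. By the triangle inequality, $\operatorname{dist}(M,M_*)\le2r+r/2=1/(8\gamma)$. Hence $\|M_*^{-1/2}MM_*^{-1/2}-I\|_F\le1/(4\gamma)$. Lemma 4.10-(a), applied at $M_*$, gives $G(M)-G(M_*)\le1/(8\gamma)$. Lemma 4.10-(b) then gives $\chi(M)\le1$, which forces $C(M)\preceq3I$.

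The upper model at $M$ agrees with $G$ to first order. Comparing second-order terms shows that, for every symmetric $H$,
$$\|M^{-1/2}HM^{-1/2}\|_F^2\le\nabla^2G(M)[H,H]\le8\gamma\|M^{-1/2}HM^{-1/2}\|_F^2 .$$
The lower bound here is the Hessian of $-\log\det$. So on $\mathcal B$, the function $X\mapsto G(M(X))$ is $(1+r)^{-2}$-strongly convex and $8\gamma(1-r)^{-2}$-smooth.

Fact 3.4 finds $\widehat X$ with $\|\widehat X-X_*\|_F\le\epsilon'/2$ in the stated number of rounds. Since $M_1\preceq2M_*$, the matrix $\widehat M:=M(\widehat X)$ has the required accuracy. □

### 4.7 Applications

A *density matrix* is a positive semidefinite matrix of trace one.

**Theorem 4.13** (Formal version of Theorem 1.2)**.** *Let $0<\epsilon\le1$.*

*(a) Let $\Phi$ be non-degenerate. In $O(\epsilon^{-3/4}\log^4(2mn/\epsilon))$ rounds one can find $M\succ0$ with $\Phi(M)\preceq I$ whose log-determinant is within $\epsilon n$ of the maximum over all such matrices.*

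*(b) Let $f(\rho)=\sum_j\pi_j\log\langle P_j,\rho\rangle$, where the $\pi_j>0$ sum to one and the $P_j\succeq0$ are nonzero $m\times m$ matrices. With $O(\epsilon^{-3/4}\log^4(2m/\epsilon))$ evaluations of $\nabla f$, one can find a density matrix whose value is within $\epsilon$ of the maximum over density matrices.*

*(c) Let $L\succeq0$ be an $n\times n$ matrix. In $O(\epsilon^{-3/4}\log^4(2n/\epsilon))$ iterations one can find a feasible point of $\max\{\langle L,X\rangle:X\succeq0,\ X_{jj}=1\}$ that attains a $1-\epsilon$ fraction of the maximum. Each iteration uses $O(1)$ products and spectral decompositions of matrices of order at most $n$.*

*Proof.* **Proof of part (a).** Take $\gamma:=\max\{2,2\epsilon^{-1}\log m\}$. For any feasible $M'$, the inequality $G(M_*)\le G((n/m)^{1/\gamma}M')$ gives
$$\log\det M_*\ge\log\det M'-(n/\gamma)\log(m/n).$$
Compute an $\epsilon/8$-estimate $\widehat M$ by Theorem 4.4, and output the feasible matrix $M:=\widehat M/\|\Phi(\widehat M)\|$. Since $\|\Phi(M_*)\|\le n^{1/\gamma}$, we have $M\succeq e^{-\epsilon/2}n^{-1/\gamma}M_*$. Thus
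$$\log\det M\ge\log\det M'-(n/\gamma)\log m-\epsilon n/2\ge\log\det M'-\epsilon n .$$

**Common setup for parts (b) and (c).** Both parts use a function $f$ from Lemma 4.2-(b). By restricting to the range of $\sum_jP_j$, we may assume that $\sum_jP_j\succ0$.

The potential $F$ extends to a coercive, lower semicontinuous function on the positive semidefinite cone, so it has a minimizer $V_*$ there. Each $g_j$ has infinite slope at zero, which forces $\langle P_j,V_*\rangle>0$. First-order optimality then gives $V_*^\alpha\succeq Q(V_*)\succ0$. Hence $V_*\succ0$ and $\operatorname{tr}[V_*^{1+\alpha}]=\langle Q(V_*),V_*\rangle$. We check below that $R=1$ is a scale.

Set $\delta:=\epsilon/(4m)$, $s:=e^{-\epsilon/2}$, and $\alpha:=c\,\epsilon/\log(2m/\epsilon)$. For a small enough absolute constant $c$, both $B^\alpha\le2$ and $ms^{1/\alpha}\le\delta$ hold. Theorem 4.9 returns $V=t\rho$, with $t>0$ and $\rho$ a density matrix, within the stated budget. Young's inequality gives $v^{1+\alpha}/(1+\alpha)\ge sv-s^{1/\alpha}$, so $\psi(V)\ge st-\delta$. Therefore
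$$st-f(t\rho)\le F(V_*)+2\delta.\tag{8}$$

**Proof of part (b).** Here $\langle Q(V),V\rangle=1$ for every $V$. So $\operatorname{tr}[Q(I)]=\operatorname{tr}[V_*^{1+\alpha}]=1$, and $R=1$ is a scale. If $\rho_*$ is optimal, then $F(V_*)\le F(\rho_*)\le1-f(\rho_*)$. The left side of Eq. (8) equals $st-\log t-f(\rho)$, which is at least $1+\log s-f(\rho)$. Hence $f(\rho_*)-f(\rho)\le\epsilon/2+2\delta\le\epsilon$.

**Proof of part (c).** We use the reformulation of [Nes11]. Discard zero rows and columns of $L$, and write $L_{ij}=\langle c_i,c_j\rangle$ for vectors spanning $\mathbb R^m$, where $m\le n$. Rescale so that $\sum_j\|c_j\|=1$. Put $g(V):=\sum_j(c_j^\top Vc_j)^{1/2}$, and let $g_*=g(\rho_*)$ be its maximum over density matrices. Then $m^{-1/2}\le g_*\le1$.

If $X$ is the Gram matrix of unit vectors $u_j$, then
$$\langle L,X\rangle^{1/2}=\Big\|\sum_jc_ju_j^\top\Big\|_F=\max_{\|U\|_F=1}\sum_jc_j^\top Uu_j\le g_* .$$
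Conversely, for a density matrix $\rho\succ0$, take $U=\rho^{1/2}$ and $u_j=\rho^{1/2}c_j/\|\rho^{1/2}c_j\|$. This gives a feasible $X$ with $\langle L,X\rangle\ge g(\rho)^2$. It thus suffices to find $\rho$ with $g(\rho)^2\ge(1-\epsilon)g_*^2$.

Take $f:=2g$. Then $\operatorname{tr}[Q(I)]=1$ and $\operatorname{tr}[V_*^{1+\alpha}]=g(V_*)\le\|V_*\|^{1/2}$, so $R=1$ is a scale. We have $F(V_*)\le F(g_*^2\rho_*)\le-g_*^2$. The left side of Eq. (8) equals $st-2\sqrt t\,g(\rho)$, which is at least $-g(\rho)^2/s$. Hence
$$g(\rho)^2\ge s(g_*^2-2\delta)\ge(1-\epsilon/2)^2g_*^2\ge(1-\epsilon)g_*^2,$$
where the second step uses $g_*^2\ge1/m$. □

## References

[AK07] S. Arora and S. Kale. A combinatorial, primal-dual approach to semidefinite programs. In *STOC*, 2007.

[ALO16] Z. Allen-Zhu, Y. T. Lee, and L. Orecchia. Using optimization to obtain a width-independent, parallel, simpler, and faster positive SDP solver. In *SODA*, 2016.

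[AT06] A. Auslender and M. Teboulle. Interior gradient and proximal methods for convex and conic optimization. *SIAM Journal on Optimization*, 16(3), 2006.

[Bha97] R. Bhatia. *Matrix Analysis*. Springer, 1997.

[Bha07] R. Bhatia. *Positive Definite Matrices*. Princeton University Press, 2007.

[BM03] S. Burer and R. D. C. Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. *Mathematical Programming*, 95, 2003.

[CCLY19] M. B. Cohen, B. Cousins, Y. T. Lee, and X. Yang. A near-optimal algorithm for approximating the John ellipsoid. In *COLT*, 2019.

[CP15] M. B. Cohen and R. Peng. $\ell_p$ row sampling by Lewis weights. In *STOC*, 2015.

[DN20] N. Doikov and Y. Nesterov. Contracting proximal methods for smooth convex optimization. *SIAM Journal on Optimization*, 30(4), 2020.

[DTdB22] R.-A. Dragomir, A. B. Taylor, A. d'Aspremont, and J. Bolte. Optimal complexity and certification of Bregman first-order methods. *Mathematical Programming*, 194, 2022.

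[FLPS22] M. Fazel, Y. T. Lee, S. Padmanabhan, and A. Sidford. Computing Lewis weights to high precision. In *SODA*, 2022.

[GSZ26] S. Gribling, A. Sidford, and C. Zhang. Computing Lewis weights to high precision using local relative smoothness. In *COLT*, 2026. arXiv:2606.29186.

[LCL21] C.-M. Lin, H.-C. Cheng, and Y.-H. Li. Maximum-likelihood quantum state tomography by Cover's method with non-asymptotic analysis. Preprint, 2021.

[Lew78] D. R. Lewis. Finite dimensional subspaces of $L_p$. *Studia Mathematica*, 63(2), 1978.

[LS19] Y. T. Lee and A. Sidford. Solving linear programs with $\sqrt{\text{rank}}$ linear system solves. Preprint, 2019.

[Nes11] Y. Nesterov. Barrier subgradient method. *Mathematical Programming*, 127, 2011.

[NPS20] A. Naor, G. Pisier, and G. Schechtman. Impossibility of dimension reduction in the nuclear norm. *Discrete & Computational Geometry*, 63, 2020.

[Pad26] S. Padmanabhan. Computing Lewis weights to high precision by fixed-point iteration. arXiv:2609.04338, 2026.

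[Son26] Z. Song. High-precision Lewis weights via fourth-moment control and local Bregman acceleration. Preprint, August 2026.

[TJ80] N. Tomczak-Jaegermann. Finite-dimensional subspaces of uniformly convex and uniformly smooth Banach lattices and trace classes $S_p$. *Studia Mathematica*, 66, 1980.

[TRW05] K. Tsuda, G. Rätsch, and M. K. Warmuth. Matrix exponentiated gradient updates for on-line learning and Bregman projection. *Journal of Machine Learning Research*, 6, 2005.

[Tse08] P. Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.

[Zha22] R. Zhao. The generalized multiplicative gradient method for a class of convex optimization problems over symmetric cones. Preprint, 2022.
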